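# EXPONENTIALLY TILTED HELLINGER DISTANCE UNDER STRETCHED EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponentially tilted Hellinger distance (ETHD) estimator of Antoine and Dovonon (2018) is robust to global misspecification when the moment function has exponential moments. We ask what it estimates when the tails are instead of order $\exp(-ct^\gamma)$, with $0<\gamma<1$. Under uniqueness and regularity conditions we find its almost sure limit, which changes form at $\gamma=1/2$. For $\gamma<1/2$, ETHD has the same limit as exponential tilting (ET) and minimum Hellinger distance (HD). For $\gamma>1/2$, its limit criterion depends on the variance, the tails and the direction of the moment violation, but not on the size of the violation.

We apply this to linear instrumental variables regression with Gaussian instruments independent of the errors, sub-Gaussian first-stage errors, and a Laplace or logistic structural error. If a linear direct effect of the instruments violates the overidentifying restrictions, however slightly, ETHD converges to the $k$-class estimand with $k=1/2$. ET and HD converge to the two-stage least squares estimand. When the regressors are endogenous, we also find the exact size of a vanishing violation, of order $(\log n)^{-1/2}$, at which ETHD becomes inconsistent. Parallel results hold for exponentially tilted empirical likelihood.

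*Keywords:* moment condition models; global misspecification; Hellinger distance; exponential tilting; stretched exponential tails; $k$-class estimators.

## 1. Introduction

Overidentified models are rarely exactly true, and when they are false the choice of an estimator is also the choice of an estimand (Hall and Inoue, 2003; Andrews, Chen and Tecchio, 2025). One would at least like a slightly false model to produce an only slightly wrong estimand.

Several estimators reweight the sample so that the moment restrictions hold exactly. They include empirical likelihood (EL), exponential tilting (ET; Kitamura and Stutzer, 1997), and the minimum Hellinger distance (HD) estimator of Kitamura, Otsu and Evdokimov (2013). To avoid the instability of EL under global misspecification, Schennach (2007) evaluates the EL criterion at the ET weights. This gives exponentially tilted empirical likelihood (ETEL). Antoine and Dovonon (2018, AD hereafter) evaluate the Hellinger criterion at the same weights and obtain ETHD. Both papers establish root-$n$ convergence to a pseudo-true value, and both assume that the moment function has exponential moments.

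That assumption fails in mild settings. The product of a Gaussian instrument and an independent Laplace error has tails of order $\exp(-ct^{2/3})$. It has moments of every order but no moment generating function. The population tilting problem then no longer defines a pseudo-true value, although the estimator can still be computed. What does ETHD estimate in this case?

Since ETHD combines ET and HD, one would expect it to agree with them when they agree with each other. We show that it need not. For tails of order $\exp(-ct^\gamma)$, and under the uniqueness and regularity conditions of Theorem 3.1, ET, HD and EL have a common limit. ETHD and ETEL share this limit when $\gamma<1/2$. For the *lighter* tails $1/2<\gamma<1$, they minimize a different function, which does not measure the size of the moment violation.

The resulting estimand can be discontinuous at the correctly specified model. In the instrumental variables design of Section 5, with one endogenous regressor and a Laplace or logistic error, ETHD retains at least half of the least squares bias as the violation tends to zero. The bias of HD vanishes. Theorem 4.1 locates the transition, with its exact constant, along sequences of vanishing violations.

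These results lie outside the assumptions of AD and Schennach (2007) and do not contradict their theorems. The closest earlier work concerns the failure of population projections to exist (Sueishi, 2013; Chen, Hansen and Hansen, 2024) and the concentration of misspecified EL weights on extreme observations (Schennach, 2007, Section 2.3; Ghosh and Chaudhuri, 2019). To our knowledge, that work does not identify the limit of ETHD or ETEL under stretched exponential tails, nor the change at $\gamma=1/2$. Our proofs use two classical ideas: the convergence of a scaled sample to a limit set (Davis, Mulrow and Resnick, 1988), and the separation of a Gaussian bulk from large jumps for stretched exponential variables (Nagaev, 1969).

Section 2 defines the estimators and the tail conditions. Section 3 treats global misspecification and Section 4 vanishing misspecification. Section 5 applies both results to instrumental variables, and Section 6 concludes. The proofs are in Appendices A and B.

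## 2. The estimators and the tail conditions

### 2.1. Definition of the estimators

The model is $E[g(X,\theta)]=0$, with $g$ valued in $\mathbb R^m$ and $\theta\in\Theta\subset\mathbb R^p$. Write $\mu(\theta)$ and $V(\theta)$ for the mean and variance of $g(X,\theta)$, and $P_n$ for the sample average.

A vector $v=(v_1,\dots,v_n)$ is *feasible at* $\theta$ if all $v_i>0$, $P_nv=1$ and $P_n[v\,g(X,\theta)]=0$. The implied probabilities are $v_i/n$. A feasible vector exists exactly when
$$Z(\lambda,\theta)=P_n\exp\{\lambda'g(X,\theta)\}$$
has a minimizer $\hat\lambda(\theta)$ over $\mathbb R^m$. The tilted weights
$$\hat v_i(\theta)=\exp\{\hat\lambda(\theta)'g(X_i,\theta)\}\big/Z(\hat\lambda(\theta),\theta)$$
are then feasible. Let
$$\chi_1(t)=t-1-\log t,\qquad \chi_2(t)=2(\sqrt t-1)^2 .$$
Both functions have second derivative one at $t=1$, and $\chi_a$ has slope $a$ at infinity. We study the criteria
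$$D_a(\theta)=P_n\chi_a(\hat v(\theta)),\qquad D_a^*(\theta)=\inf_{v\text{ feasible}}P_n\chi_a(v),\qquad D_{ET}(\theta)=-\log Z(\hat\lambda(\theta),\theta).$$
All are set to $+\infty$ when no feasible vector exists.

ETHD minimizes $D_2$, which is four times the squared Hellinger distance in equations (8)–(10) of AD. ETEL minimizes $D_1$, HD minimizes $D_2^*$, EL minimizes $D_1^*$, and ET minimizes $D_{ET}$. Any point at which the criterion is within $1/n$ of its infimum counts as a minimizer.

### 2.2. Stretched exponential tails

**Assumption 1.** *For some $\gamma\in(0,1)$:*

*(i) The $X_i$ are i.i.d. copies of $X$, and $\Theta$ is compact.*

*(ii) There is a function $M\ge1$, with $E\exp(cM(X)^\gamma)<\infty$ for some $c>0$, such that for all $\theta,\vartheta\in\Theta$,*
$$\|g(x,\theta)\|\le M(x),\qquad \|g(x,\theta)-g(x,\vartheta)\|\le M(x)\|\theta-\vartheta\| .$$

*(iii) $V(\theta)$ is nonsingular for every $\theta$.*

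*(iv) For every $\theta$ and $u\in\mathbb R^m$ there is $h_\theta(u)\in[0,\infty)$ such that*
$$\lim_{t\to\infty}t^{-\gamma}\log P\{u'g(X,\theta)>t\}=-h_\theta(u)^{-\gamma}.$$

The number $h_\theta(u)$ is the tail scale in direction $u$. The value zero means that the limit is $-\infty$, so that the tail in that direction is lighter. We allow a block of such lighter moments because a regression with an intercept has one.

**Assumption 2.** *$g=(g_1',g_2')'$, with blocks of dimensions $m_1\ge0$ and $m_2\ge1$. For every $\theta$, $h_\theta(u_1,0)=0$ for all $u_1$, and $h_\theta(0,u_2)>0$ for all $u_2\ne0$.*

By Lemma A.1, $h$ is continuous, and sublinear in $u$. Hence $h_\theta(u_1,u_2)=h_\theta(0,u_2)$, and
$$K_\theta=\{u_2: h_\theta(0,u_2)\le1\}$$
is a compact convex neighbourhood of the origin. Define
$$N(\theta)=\max_{u_2\in K_\theta}\{-u_2'\mu_2(\theta)\},\tag{1}$$
$$J(\theta)=\min\big\{u'V(\theta)u:\ u_1\in\mathbb R^{m_1},\ u_2\text{ attains the maximum in (1)}\big\}.\tag{2}$$
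Thus $N$ is a possibly asymmetric norm of the violation $\mu_2$. In contrast, for given $K_\theta$ and $V(\theta)$, multiplying $\mu_2$ by a positive number leaves $J$ unchanged.

Let $\Theta_0=\{\theta\in\Theta:\mu_1(\theta)=0\}$, with $\Theta_0=\Theta$ if $m_1=0$.

**Definition 1.** *A point $\theta\in\Theta_0$ is* regular *if $m_1=0$, or if $\theta$ is interior to $\Theta$ and $\mu_1$ is differentiable at $\theta$ with a Jacobian of rank $m_1$. It is* smooth *if the maximizer in (1) is unique.*

A point is smooth whenever $\mu_2(\theta)\ne0$ and $K_\theta$ is strictly convex. Finally, we set
$$b_n=(\log n)^{1/\gamma},\qquad \tau_n=\frac{\log n}{b_n}=(\log n)^{1-1/\gamma}.$$

## 3. ETHD under global misspecification

Associate with each estimator a scale $c_n$ and a function $Q$ on $\Theta_0$, as in Table 1. Here $a=2$ for HD and ETHD, and $a=1$ for EL and ETEL.

| Estimator | Tails | Scale $c_n$ | Limit criterion $Q$ |
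|---|---|---|---|
| ET | $0<\gamma<1$ | $\tau_n$ | $N$ |
| HD, EL | $0<\gamma<1$ | $1/b_n$ | $aN$ |
| ETHD, ETEL | $0<\gamma<1/2$ | $1/b_n$ | $aN$ |
| ETHD, ETEL | $\gamma=1/2$ | $1/b_n=\tau_n^2$ | $aN+J/2$ |
| ETHD, ETEL | $1/2<\gamma<1$ | $\tau_n^2$ | $J/2$ |

TABLE 1. Scales and limit criteria

**Theorem 3.1.** *(Limits under global misspecification) Let Assumptions 1 and 2 hold, with $\mu(\theta)\neq0$ for all $\theta\in\Theta$. Let $\hat\theta$ be an estimator in Table 1. Suppose that its function $Q$ has a unique minimizer $\theta^\dagger$ on $\Theta_0$ and that $\theta^\dagger$ is regular. For the last two rows, suppose also that $\theta^\dagger$ is smooth. Then, almost surely, $\hat\theta\to\theta^\dagger$, and the minimized criterion divided by $c_n$ converges to $Q(\theta^\dagger)$.*

The mechanism is easiest to describe when $m_1=0$. The largest observations have size $b_n$ and no weight can exceed $n$, so the multiplier is confined to approximately $\tau_nK_\theta$. So small a tilt moves the mean of the bulk of the sample by only $O(\tau_n)$. The violation is instead absorbed by a probability of about $N(\theta)/b_n$ placed on extreme observations. Lemma A.3 shows that, at a smooth point,
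$$D_a(\theta)=\frac{\tau_n^2}{2}J(\theta)+\frac{a}{b_n}N(\theta)+o\Big(\tau_n^2+\frac1{b_n}\Big).\tag{3}$$

The first term is the cost of tilting the bulk, which contributes almost nothing to fitting the moments. The second is the cost of the weights that do fit them. The first term dominates when $b_n=o(\log^2n)$, that is, when $\gamma>1/2$.

Neither parent estimator has this problem. The entropy criterion of ET charges about $\log n$ per unit of probability on the extremes, so that cost always dominates. HD chooses its own weights and can reach the extremes with a much smaller change in the bulk.

**Remark 1.** *The specification test statistic of AD is $S_{1,n}=2nD_2(\hat\theta)$. In the last row of Table 1, $S_{1,n}\sim n\tau_n^2J(\theta^\dagger)$. The test therefore remains consistent, but the leading term of its statistic does not measure how far the moments are from zero.*

## 4. ETHD under vanishing misspecification

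A violation that shrinks fast enough should not move ETHD to the minimizer of $J$. To find the critical size, let observation $i$ be a function of an underlying vector $X_i$ and a misspecification parameter $\delta\in[0,1]$. We write the moment function as $g(X_i,\theta,\delta)$. The sample of size $n$ is generated with $\delta=\delta_n\to0$. The objects $\Theta_0$, $h$, $V$, $N$ and $J$ are evaluated at $\delta=0$.

**Assumption 3.** *(i) Assumptions 1 and 2 hold for the parameter $(\theta,\delta)\in\Theta\times[0,1]$, with $1/2<\gamma<1$.*

*(ii) $\mu(\theta,0)=0$ only at $\theta^*$, which is interior and regular. The function $\mu$ is differentiable at $(\theta^*,0)$, with a Jacobian $(G,G_\delta)$ of rank $p+1$.*

*(iii) $J$ has a unique minimizer $\theta^\dagger$ on $\Theta_0\setminus\{\theta^*\}$. This point is regular and smooth, and, with $V_*=V(\theta^*)$,*
$$J(\theta^\dagger)<J_0:=\min\{u'V_*u:\ h_{\theta^*}(u)=1\}.$$

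Part (iii) requires a false parameter value at which the relevant combination of moments has a smaller variance, relative to its squared tail scale, than any combination has at the truth. In Section 5 it holds exactly when the regressors are endogenous. Define
$$B=-(G'V_*^{-1}G)^{-1}G'V_*^{-1}G_\delta,\qquad I=(GB+G_\delta)'V_*^{-1}(GB+G_\delta)>0 .$$
These are the usual local bias coefficient of efficient GMM and the noncentrality coefficient of its overidentification test.

**Theorem 4.1.** *(Sharp threshold) Let Assumption 3 hold, with $\delta_n\to0$ and $\delta_n/\tau_n\to\kappa\in[0,\infty]$. Put $\kappa_c=\sqrt{J(\theta^\dagger)/I}$, and let $\hat\theta$ be ETHD or ETEL. Almost surely:*

*(i) if $\kappa<\kappa_c$, then $(\hat\theta-\theta^*)/\tau_n\to\kappa B$;*

*(ii) if $\kappa>\kappa_c$, then $\hat\theta\to\theta^\dagger\ne\theta^*$;*

*(iii) for every $\kappa$, ET, HD and EL converge to $\theta^*$.*

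The breakdown is abrupt. Below the threshold ETHD has the bias predicted by local theory, and above it ETHD is inconsistent.

## 5. Application to instrumental variables

### 5.1. Global misspecification

Consider i.i.d. observations from
$$y=\alpha^*+x'\beta^*+z'd+\varepsilon,\qquad x=\pi+\Pi'z+\xi .$$
The researcher omits the direct effect $z'd$ and estimates $\theta=(\alpha,\beta')'$ from
$$g_1=y-\alpha-x'\beta,\qquad g_2=z\,(y-\alpha-x'\beta).$$

**Assumption 4.** *(i) $z$ is a standard Gaussian vector, independent of $(\varepsilon,\xi)$, and $(\varepsilon,\xi)$ has mean zero.*

*(ii) $E\exp(c\|\xi\|^2)<\infty$ for some $c>0$, and $-\log P(|\varepsilon|>t)\sim(t/s)^\nu$ for some $s>0$ and $0<\nu<2$.*

*(iii) The matrix $(\Pi,d)$ has full column rank.*

The dependence between $\varepsilon$ and $\xi$ is unrestricted. Laplace and logistic errors have $\nu=1$. Part (iii) says that the instruments are relevant and that the overidentifying restrictions fail. Let
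$$\gamma=\frac{2\nu}{2+\nu},\qquad h_0=s\,\gamma^{1/\gamma}\nu^{-1/\nu},\qquad \Sigma=E\xi\xi',\qquad \omega=E\xi\varepsilon,\qquad\sigma^2=E\varepsilon^2 .$$
The probability limit of Theil's $k$-class estimator is
$$\beta(k)=\beta^*+\{\Pi'\Pi+(1-k)\Sigma\}^{-1}\{\Pi'd+(1-k)\omega\}.$$
Least squares corresponds to $k=0$ and two-stage least squares to $k=1$.

In the next two theorems, $\Theta$ is compact. Its interior contains each stated limit $\beta$, paired with the intercept that gives the residual mean zero.

**Theorem 5.1.** *(The $k=1/2$ estimand) Under Assumption 4, the slope estimates have the following almost sure limits.*

*(i) ET, HD and EL converge to $\beta(1)$.*

*(ii) If $2/3<\nu<2$, ETHD and ETEL converge to $\beta(1/2)$.*

*(iii) If $\nu<2/3$, ETHD and ETEL converge to $\beta(1)$.*

*(iv) If $\nu=2/3$, ETHD ($a=2$) and ETEL ($a=1$) converge to the unique minimizer of*
$$\operatorname{Var}(y-x'\beta)+\|\mu_2\|^2+2ah_0\|\mu_2\|,\qquad\text{where }\mu_2=d-\Pi(\beta-\beta^*).$$

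In case (ii), ETHD asymptotically minimizes the sum of the least squares and two-stage least squares criteria, with equal weights. These weights depend neither on $\nu$ nor on the size of $d$. For scalar $x$, let $R^2$ be the first-stage coefficient of determination. As $d\to0$,
$$\beta(1/2)-\beta^*\longrightarrow\frac1{1+R^2}\cdot\frac{\operatorname{Cov}(x,\varepsilon)}{\operatorname{Var}(x)},\qquad \beta(1)-\beta^*\longrightarrow0 .$$
ETHD therefore keeps at least half of the endogeneity bias that the instruments were meant to remove.

### 5.2. Vanishing misspecification

**Theorem 5.2.** *Let Assumption 4 hold with $2/3<\nu<2$ and $\omega\ne0$. Replace $d$ by $\delta_nd$, where $0\le\delta_n\to0$ and $\delta_n/\tau_n\to\kappa\in[0,\infty]$. Let $d_\perp$ be the component of $d$ orthogonal to the columns of $\Pi$, and put*
$$\kappa_c=\frac{\sigma\,\{\sigma^2-\omega'(\Sigma+2\Pi'\Pi)^{-1}\omega\}^{1/2}}{h_0\,\|d_\perp\|}.$$
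*Almost surely, the ETHD and ETEL slopes converge to $\beta^*$ if $\kappa<\kappa_c$, and to $\beta^*+(\Sigma+2\Pi'\Pi)^{-1}\omega$ if $\kappa>\kappa_c$. The ET, HD and EL slopes converge to $\beta^*$ in both cases.*

For Laplace or logistic errors, $\tau_n=(\log n)^{-1/2}$ and $h_0=(2/3)^{3/2}s$.

## 6. Conclusion

ETHD and ETEL choose their weights with one divergence and evaluate them with another. For stretched exponential tails with $\gamma>1/2$, the second divergence mainly measures a part of the reweighting that does not fit the moments. The estimators can then have a bias that persists under arbitrarily small misspecification, although ET, HD and EL have no such bias.

The results are asymptotic and the scales are logarithmic. For a small violation, Theorem 5.2 suggests that the effect will appear only in very large samples. We have not derived rates of convergence to the limits in Theorem 3.1. For ETHD and ETEL with $\gamma\ge1/2$, we have not treated minimizers that fail to be smooth.

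## Appendix A. Proofs of the results in Sections 3 and 4

We treat the two sections together. Assumptions 1 and 2 hold for $\psi=(\theta,\delta)$, and $\delta_n\to0$. In Section 3, $g$ simply does not depend on $\delta$. We write $b=b_n$ and $\tau=\tau_n$, so that $b^\gamma=\log n$, $\tau=b^{\gamma-1}$ and $1/b=o(\tau)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1. Auxiliary lemmas and proofs

**Lemma A.1.** *The function $h_\psi(u)$ is continuous in $(\psi,u)$ and sublinear in $u$. With probability one:*

*(a) $b^{-1}\max_{i\le n}u'g(X_i,\psi)\to h_\psi(u)$, uniformly in $\psi$ and in $u$ on bounded sets.*

*(b) $P_ng-\mu=o(\tau)$ and $P_ngg'\to Egg'$, uniformly in $\psi$, and $P_nM^j=O(1)$ for every $j$.*

*(c) For every $q\in(0,1)$ and every $(\psi,u)$ with $h_\psi(u)\le1$, there is a neighbourhood $U$ of $(\psi,u)$ such that*
$$P_n\Big[M^3\sup_{(\tilde\psi,\tilde u)\in U}\exp\{q\,(\tilde u'g(X,\tilde\psi))_+^\gamma\}\Big]=O(1).$$

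**Proof of Lemma A.1:** (a) Fix $(\psi,u)$, and write $Y_i=u'g(X_i,\psi)$ and $h=h_\psi(u)$. For $t>h$, Assumption 1(iv) gives $P(Y_n>tb_n)\le n^{-1-c}$ for large $n$. Since $b_n\uparrow\infty$, the Borel–Cantelli lemma gives $\limsup b^{-1}\max_iY_i\le h$. For $0<t<h$, we have $P(Y_1>tb_n)\ge n^{-1+c}$. Hence $P(\max_iY_i\le tb_n)\le\exp(-n^c)$, which is summable. The lower bound is trivial if $h=0$.

This proves almost sure convergence at each point. The argument for the upper bound also gives $\max_iM(X_i)=O(b)$, so the functions in (a) are equi-Lipschitz on compact sets. Convergence on a countable dense set then yields uniform convergence to a deterministic continuous function, sublinear in $u$. By the pointwise result, this function is $h$.

(b) Take a net of mesh $\tau^2$ with $O(\tau^{-2(p+1)})$ points. At each point, the fourth moment inequality gives $P(\|P_ng-\mu\|>\tau^2)\le Cn^{-2}\tau^{-8}$. The Borel–Cantelli lemma and the Lipschitz condition give $\sup_\psi\|P_ng-\mu\|=O(\tau^2)$. The other claims follow from the uniform strong law.

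(c) On a ball of radius $\rho$ around $(\psi,u)$,
$$(\tilde u'g(X,\tilde\psi))_+^\gamma\le(u'g(X,\psi))_+^\gamma+(C\rho M)^\gamma .$$
Since $h_\psi(u)\le1$, we have $E\exp\{q'(u'g)_+^\gamma\}<\infty$ for $q<q'<1$. By Hölder's inequality and Assumption 1(ii), the variable in (c) is integrable when $\rho$ is small. Apply the strong law to all such integrable variables with $q$ rational and $U$ in a countable base. □

From now on we fix a sample path on which Lemma A.1 holds. The remaining arguments are deterministic and apply equally along subsequences. Given $\theta_n\to\theta$, we write $g_i=g(X_i,\theta_n,\delta_n)$ and $\mu_n=\mu(\theta_n,\delta_n)$. The quantities $\mu$, $V$, $\Omega=V+\mu\mu'$, $h$, $K$, $N$ and $J$ are evaluated at $(\theta,0)$.

By Lemma A.1(a) and Assumption 2, uniformly in the parameter and for large $n$,
$$\max_i\|g_{1i}\|=o(b),\qquad \max_iu_2'g_{2i}\ge cb\|u_2\|\quad\text{for all }u_2 .\tag{A.1}$$

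**Lemma A.2.** *Let $\theta_n\to\theta$ and $\ell_n\to\ell$, with $h(\ell)\le1$. Fix $\eta\in(0,1)$, and put*
$$e_i=\exp(\tau\ell_n'g_i),\qquad F=\{i:\ell_n'g_i>(1-\eta)b\}.$$
*Then*
$$P_n[M^3\max(1,e)1_{F^c}]=O(1),\qquad P_n[M^21_F]=o(\tau^2),\tag{A.2}$$
$$P_n[e1_{F^c}]=1+\tau\ell_n'\mu_n+\tfrac12\tau^2\ell'\Omega\ell+o(\tau^2),\tag{A.3}$$
$$P_n[eg1_{F^c}]=\mu_n+\tau\Omega\ell+o(\tau).\tag{A.4}$$
*If $h(\ell)<1$, then (A.3) and (A.4) hold without the indicators.*

**Proof of Lemma A.2:** For $0\le y\le(1-\eta)b$,
$$\tau y=(y/b)^{1-\gamma}y^\gamma\le(1-\eta)^{1-\gamma}y^\gamma .$$
Lemma A.1(c) therefore gives the first part of (A.2). The second part follows from $1_F\le CM^2/b^2$.

Expand $e_i$ to second order for (A.3) and to first order for (A.4). By (A.2), the remainders are $O(\tau^3)$ and $O(\tau^2)$ respectively, and the indicators can be removed from the polynomial terms at a cost $o(\tau^2)$. Lemma A.1(b) then gives both expansions.

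If $h(\ell)<1$, choose $\eta<1-h(\ell)$. By Lemma A.1(a), $F$ is eventually empty. □

**Lemma A.3.** *Let $\theta_n\to\theta$ and $\ell_n\to\ell$. Put $e_i=\exp(\tau\ell_n'g_i)$ and $Z_n=P_ne$. Suppose that $Z_n=O(1)$ and $P_n[eg_2]=0$. Then:*

*(i) $\ell_2\in K$ and $-\ell_2'\mu_2=N$;*

*(ii) $P_n[eg_1]\to\mu_1$;*

*(iii) $\log Z_n=\tau\ell'\mu+o(\tau)$;*

*(iv) $P_n\chi_a(e/Z_n)=\tfrac12\tau^2\ell'V\ell+aN/b+o(\tau^2+1/b)$.*

**Proof of Lemma A.3:** Since $e_i\le nZ_n$, we have $\max_i\ell_n'g_i\le(1+o(1))b$. Hence $h(\ell)\le1$, that is, $\ell_2\in K$, and Lemma A.2 applies. Fix $\eta$ and let
$$w_n=P_n[e1_F],\qquad r_n=P_n[eg_21_F].$$
By (A.4) and the constraint $P_n[eg_2]=0$, we have $r_n\to-\mu_2$.

For each $u_2\in K$, Lemma A.1(a) gives $u_2'r_n\le(1+o(1))bw_n$. By (A.1) and the definition of $F$, we also have $\ell_{2n}'r_n\ge(1-\eta-o(1))bw_n$. Therefore
$$N\le\liminf bw_n\le\limsup bw_n\le\frac{-\ell_2'\mu_2}{1-\eta}\le\frac N{1-\eta}.\tag{A.5}$$
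Letting $\eta\downarrow0$ proves (i).

Next, $\|P_n[eg_11_F]\|\le w_n\max_i\|g_{1i}\|\to0$, which with (A.4) proves (ii). Since $w_n=O(1/b)=o(\tau)$, (A.3) proves (iii).

For (iv), part (iii) gives $\log(e_i/Z_n)=\tau\ell_n'(g_i-\mu)+o(\tau)$, with a remainder that does not depend on $i$. For $a=1,2$ and all real $y$,
$$|\chi_a(e^y)-y^2/2|\le C|y|^3\max(1,e^y).$$
By (A.2) and Lemma A.1(b), the observations outside $F$ contribute $\tfrac12\tau^2\ell'V\ell+o(\tau^2)$. On $F$ we have $e_i\ge n^{1-\eta}$. Since $Z_n\to1$ and $\chi_a(t)/t\to a$ as $t\to\infty$, the observations in $F$ contribute $(a+o(1))w_n$. Use (A.5) and let $\eta\downarrow0$. □

**Lemma A.4.** *If $\theta_n\to\theta$ and $D_a(\theta_n)=O(\tau^2)$, then $\hat\lambda(\theta_n)=O(\tau)$.*

**Proof of Lemma A.4:** Let $f_i=(1,g_i')'$ and write $\log\hat v_i=\zeta'f_i$, so that $\hat\lambda$ is a subvector of $\zeta$. The matrix $P_nff'$ has a positive definite limit, and $P_n[\|f\|^21_{\{M>R\}}]\le4P_nM^3/R$. For a large fixed $R$, it follows that
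$$P_n[(\zeta'f)^21_{\{M\le R\}}]\ge c\|\zeta\|^2 .$$
We have $\chi_a(e^y)\ge c\min(y^2,1)$, and $|\zeta'f|\le2R\|\zeta\|$ on $\{M\le R\}$. Hence
$$D_a(\theta_n)\ge\frac{c\|\zeta\|^2}{\max(1,4R^2\|\zeta\|^2)},$$
which gives $\|\zeta\|=O(\tau)$. □

In the next two lemmas, $C_n$ is any of the five criteria, with $c_n$ and $Q$ taken from Table 1. We set $Q=+\infty$ outside $\Theta_0$.

**Lemma A.5.** *If $\theta_n\to\theta$, then $\liminf C_n(\theta_n)/c_n\ge Q(\theta)$.*

**Proof of Lemma A.5:** The supremum of $-\ell'\mu$ over $\{\ell:h(\ell)<1\}$ equals $N$ if $\mu_1=0$, and $+\infty$ otherwise. Fix $\ell$ with $h(\ell)<1$.

*ET.* By (A.3),
$$D_{ET}(\theta_n)\ge-\log Z(\tau\ell,\theta_n)=-\tau\ell'\mu+o(\tau).$$
Take the supremum over $\ell$.

*HD and EL.* For $y<a$ and $t>0$, maximizing $y(t-1)-\chi_a(t)$ over $t$ gives
$$\chi_a(t)\ge y(t-1)-\tilde\chi_a(y),\qquad \tilde\chi_1(y)=-y-\log(1-y),\qquad\tilde\chi_2(y)=\frac{y^2}{2-y}.$$
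Take $y_i=a\ell'g_i/b$. Then $\max_iy_i\to ah(\ell)<a$, so $\tilde\chi_a(y_i)\le Cy_i^2$ for all $i$ and large $n$. Every feasible $v$ has $P_n[vy]=0$. Hence
$$D_a^*(\theta_n)\ge-a\ell'P_ng/b-O(b^{-2}).$$
Again take the supremum over $\ell$.

*ETHD and ETEL.* If $\gamma<1/2$, use $D_a\ge D_a^*$. If $\gamma\ge1/2$, we may pass to a subsequence that attains the lower limit, and assume that this limit is finite. By Lemma A.4, we may also assume that $\hat\lambda(\theta_n)/\tau$ converges, to $\ell$ say. At the minimizer, $Z_n\le1$ and $P_n[eg]=0$, so Lemma A.3 applies. Part (ii) gives $\theta\in\Theta_0$, part (i) gives $\ell'V\ell\ge J$, and part (iv) concludes. □

**Lemma A.6.** *Let $\theta\in\Theta_0$ be regular and, for the last two rows of Table 1, smooth. Then $\limsup\,\inf_\Theta C_n/c_n\le Q(\theta)$.*

**Proof of Lemma A.6:** We proceed in three steps.

*Step 1: fitting the lighter block.* Suppose that, for large $n$ and each $\vartheta\in\Theta$, we have positive weights $v(\vartheta)$ that are continuous in $\vartheta$ and satisfy
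$$P_nv=1,\qquad P_n[vg_2]=0,\qquad\sup_\vartheta\|P_n[vg_1]-\mu_1(\vartheta)\|\to0.\tag{A.6}$$
We claim that $v(\theta_n)$ is feasible at $\theta_n$ for some sequence $\theta_n\to\theta$.

If $m_1=0$, take $\theta_n=\theta$. Otherwise, let $A$ be a right inverse of the Jacobian of $\mu_1$ at $\theta$. Then $\mu_1(\theta+Ay)=y+o(\|y\|)$, so $y'\mu_1(\theta+Ay)>0$ on each sufficiently small sphere $\|y\|=\rho$. By (A.6), the same inequality holds for $P_n[vg_1]$ when $n$ is large. By Brouwer's theorem, this continuous function of $y$ has a zero in the ball. Letting $\rho\downarrow0$ slowly proves the claim.

*Step 2: ET, ETHD and ETEL.* Let $\ell_1$ be the first block of a minimizer in (2) at $\theta$. For each $\vartheta$, let $\ell_{2n}(\vartheta)$ minimize
$$P_n\exp\{\tau(\ell_1'g_1+\ell_2'g_2)\}$$
over $\ell_2$. By (A.1), this function is strictly convex and coercive, so its minimizer is unique and continuous in $\vartheta$. Let $v(\vartheta)$ be the corresponding normalized exponential weights.

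Consider any convergent sequence $\vartheta_n$. The minimum is at most the value at $\ell_2=0$, which tends to one by (A.3), because $h(\ell_1,0)=0$. Hence $\max_i\ell_{2n}'g_{2i}\le(1+o(1))b$, and $\ell_{2n}(\vartheta_n)$ is bounded by (A.1). Lemma A.3 thus applies along every subsequence on which $\ell_{2n}(\vartheta_n)$ converges. Its parts (ii) and (iii), with the compactness of $\Theta$, give (A.6).

Let $\theta_n$ be the sequence from Step 1. The weights $v(\theta_n)$ are exponential and feasible, so they equal $\hat v(\theta_n)$. Since $\mu_1(\theta)=0$, Lemma A.3(i) and (iii) give $D_{ET}(\theta_n)=\tau N+o(\tau)$. If $\gamma<1/2$, then $\tau^2=o(1/b)$, and part (iv) gives $bD_a(\theta_n)\to aN$. If $\theta$ is smooth, $\ell_{2n}(\theta_n)$ converges to the unique maximizer in (1). Then $\ell'V\ell=J$, and part (iv) covers $\gamma\ge1/2$.

*Step 3: HD and EL.* Fix $\eta>0$. For each $\vartheta$, put
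$$t=\{N(\vartheta)+\eta\}/b,\qquad y=-P_ng_2/t .$$
The function $N$ is continuous, and (1) implies $-u_2'\mu_2\le h(0,u_2)N$ at every $\vartheta$. Hence, for large $n$, uniformly over $\vartheta$ and unit vectors $u_2$,
$$\frac{u_2'y}{b}\le\frac{h(0,u_2)N+o(1)}{N+\eta}<\frac{\max_iu_2'g_{2i}}b .$$
So $y$ is interior to the convex hull of the $g_{2i}$. Exponential tilting therefore gives positive weights $\tilde v$, continuous in $\vartheta$, with $P_n\tilde v=1$ and $P_n[\tilde vg_2]=y$.

The weights $v=(1+t\tilde v)/(1+t)$ satisfy (A.6), because $t\max_i\|g_{1i}\|\to0$. Since $\chi_a'\le a$,
$$P_n\chi_a(v)\le\chi_a\Big(\frac1{1+t}\Big)+\frac{at}{1+t}=at+O(t^2).$$
Step 1 now gives $\limsup b\inf_\Theta D_a^*\le a\{N(\theta)+\eta\}$. Let $\eta\downarrow0$. □

### A.2. Proofs of the main theorems

**Proof of Theorem 3.1:** Since $1/n=o(c_n)$, Lemma A.6 gives $\limsup C_n(\hat\theta)/c_n\le Q(\theta^\dagger)$. By Lemma A.5, every limit point $\theta$ of $\hat\theta$ satisfies $Q(\theta)\le Q(\theta^\dagger)$, and so equals $\theta^\dagger$. Compactness gives $\hat\theta\to\theta^\dagger$. Lemma A.5 then supplies the matching lower bound for the minimized criterion. □

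**Proof of Theorem 4.1:** Write $J^\dagger=J(\theta^\dagger)$. By homogeneity of $h$,
$$\ell'V_*\ell<J_0\quad\Longrightarrow\quad h_{\theta^*}(\ell)<1.\tag{A.7}$$

We first show that
$$\limsup\,2\inf_\Theta D_a/\tau^2\le\min(J^\dagger,\kappa^2I).\tag{A.8}$$
Lemma A.6 gives the bound $J^\dagger$, so only the case $\kappa<\kappa_c$ remains. Take $\theta_n=\theta^*+\tau\kappa B$. Then $\mu_n/\tau\to y:=\kappa(GB+G_\delta)$. The vector $\ell^\circ=-V_*^{-1}y$ satisfies $\ell^{\circ\prime}V_*\ell^\circ=\kappa^2I<J_0$, so $h_{\theta^*}(\ell^\circ)<1$ by (A.7).

By (A.3), the convex functions $\{Z(\tau\ell,\theta_n)-1\}/\tau^2$ converge to $\ell'y+\ell'V_*\ell/2$, uniformly near $\ell^\circ$. For large $n$ they therefore have global minimizers, and these converge to $\ell^\circ$. Lemma A.3(iv) gives $2D_a(\theta_n)/\tau^2\to\kappa^2I$, which proves (A.8).

By (A.8) and Lemma A.4, every subsequence has a further subsequence along which $\hat\theta\to\theta$ and $\hat\lambda(\hat\theta)/\tau\to\ell$. Lemma A.3 and (A.8) give $\theta\in\Theta_0$ and
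$$J(\theta)\le\ell'V(\theta)\ell\le\min(J^\dagger,\kappa^2I).\tag{A.9}$$
There are two cases.

*Case 1: $\theta\ne\theta^*$.* Then (A.9) and Assumption 3(iii) force $\theta=\theta^\dagger$ and $\kappa\ge\kappa_c$.

*Case 2: $\theta=\theta^*$.* Then (A.7) and (A.9) give $h_{\theta^*}(\ell)<1$. The first-order condition for $\hat\lambda$ and (A.4) yield $\mu(\hat\theta,\delta_n)/\tau\to-V_*\ell$. By the rank condition,
$$\|\mu(\hat\theta,\delta_n)\|\ge c(\|\hat\theta-\theta^*\|+\delta_n).$$
Hence $\kappa<\infty$ and $(\hat\theta-\theta^*)/\tau$ is bounded. Any of its limit points $t$ satisfies $Gt+\kappa G_\delta=-V_*\ell$, so
$$\ell'V_*\ell=(Gt+\kappa G_\delta)'V_*^{-1}(Gt+\kappa G_\delta)\ge\kappa^2I,$$
with equality only at $t=\kappa B$. By (A.9), $t=\kappa B$ and $\kappa\le\kappa_c$.

Only Case 2 can occur when $\kappa<\kappa_c$, and only Case 1 when $\kappa>\kappa_c$. This proves (i) and (ii).

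For ET, HD and EL, the function $Q$ vanishes at $\theta^*$ and is positive elsewhere. Part (iii) follows from Lemma A.6 at $\theta^*$ and Lemma A.5. □

## Appendix B. Proofs of the results in Section 5

**Proof of Theorem 5.1:** Take $X=(z,\varepsilon,\xi)$, and write $\Delta=\beta-\beta^*$. The residual is
$$r=\mu_1+z'\mu_2+\varepsilon-\xi'\Delta,\qquad\mu_1=\alpha^*-\alpha-\pi'\Delta,\qquad\mu_2=d-\Pi\Delta .$$
By Assumption 4(iii), $\mu_2$ never vanishes. Note that $\gamma/2+\gamma/\nu=1$ and $\gamma<\min(1,\nu)$.

*Envelope.* We may take $M=C(1+\|z\|)(1+\|z\|+\|\xi\|+|\varepsilon|)$. By Young's inequality,
$$M^\gamma\le C(1+\|z\|^2+\|\xi\|^2+|\varepsilon|^\nu).$$
Assumption 1(ii) follows from Hölder's inequality.

*Tail scale.* Elementary calculus gives
$$\min\{A^2/2+(L/s)^\nu:\ A,L>0,\ AL=t\}=(t/h_0)^\gamma,\tag{B.1}$$
and both coordinates of the minimizer $(A_t,L_t)$ tend to infinity with $t$. Let $\zeta$ be standard normal and independent of $\varepsilon$. Then
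$$P(\zeta\varepsilon>t)\ge\tfrac12P(|\zeta|>A_t)\,P(|\varepsilon|>L_t)=\exp\{-(1+o(1))(t/h_0)^\gamma\}.$$
Conversely, (B.1) and independence give, for every $q\in(0,1)$,
$$E\exp\{q(|\zeta\varepsilon|/h_0)^\gamma\}\le E e^{q\zeta^2/2}\,Ee^{q(|\varepsilon|/s)^\nu}<\infty .$$
Markov's inequality provides the matching upper bound, so $\zeta\varepsilon$ has tail scale $h_0$.

Now $u'g=(u_2'z)\varepsilon+W$, where $W$ is $u_1\varepsilon$ plus a product of two sub-Gaussian variables. Hence $t^{-\gamma}\log P(|W|>t)\to-\infty$. For every $\eta\in(0,1)$,
$$P\{(u_2'z)\varepsilon>(1+\eta)t\}-P(|W|>\eta t)\le P(u'g>t)\le P\{(u_2'z)\varepsilon>(1-\eta)t\}+P(|W|>\eta t).$$
It follows that $h_\theta(u)=h_0\|u_2\|$. This verifies Assumptions 1(iv) and 2.

For Assumption 1(iii), $u'g$ is unbounded if $u_2\ne0$. If $u_2=0$ and $u_1\ne0$, it is a multiple of $r$, which is not constant because $\varepsilon$ is not sub-Gaussian.

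*Limit criteria.* The set $K_\theta$ is the ball of radius $1/h_0$. Thus $N=\|\mu_2\|/h_0$, and the unique maximizer in (1) is $-\mu_2/(h_0\|\mu_2\|)$. Every point of $\Theta_0$ is smooth. Those interior to $\Theta$ are regular, since $\partial\mu_1/\partial\alpha=-1$.

On $\Theta_0$, the moments of the Gaussian distribution give
$$\operatorname{Cov}(g_2,g_1)=E[zr^2]=0,\qquad\operatorname{Var}(g_2)=E[r^2]\,I_{m_2}+\mu_2\mu_2' .$$
The minimum in (2) is therefore attained at $u_1=0$, and
$$h_0^2J=E[r^2]+\|\mu_2\|^2=E(\varepsilon-\xi'\Delta)^2+2\|d-\Pi\Delta\|^2.\tag{B.2}$$

The unique minimizer of $N$ is $\beta(1)$, and that of $J$ is $\beta(1/2)$. The function $aN+J/2$ is strictly convex in $\beta$ and proportional to the expression in part (iv). Finally, $\gamma$ is increasing in $\nu$ and equals $1/2$ at $\nu=2/3$. Theorem 3.1 gives all four statements. □

**Proof of Theorem 5.2:** The preceding verification applies to the parameter $(\theta,\delta)$ and gives Assumption 3(i). The mean is affine in $(\theta,\delta)$, with
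$$G=-\begin{pmatrix}1&\pi'\\0&\Pi\end{pmatrix},\qquad G_\delta=\begin{pmatrix}0\\d\end{pmatrix},$$
so Assumption 3(ii) holds. Since $V_*=\sigma^2I_m$, we have $I=\|d_\perp\|^2/\sigma^2$ and $J_0=\sigma^2/h_0^2$.

At $\delta=0$, formula (B.2) holds with $d=0$ on $\Theta_0\setminus\{\theta^*\}$. Its unique minimizer is $\Delta^\dagger=(\Sigma+2\Pi'\Pi)^{-1}\omega$, which is nonzero because $\omega\ne0$. The corresponding point is regular and smooth, and
$$h_0^2J(\theta^\dagger)=\sigma^2-\omega'(\Sigma+2\Pi'\Pi)^{-1}\omega<\sigma^2=h_0^2J_0 .$$
Assumption 3(iii) therefore holds, and Theorem 4.1 gives the result. □
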